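# Three Landmarks for a City: Size-Independent Horizontal Accuracy of Cooperative Localization at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected vehicles that cannot see a landmark can localize themselves from vehicles that can, but errors are expected to grow as information is relayed. This paper shows that such growth can be avoided. We consider a ground fleet that covers a disc of radius $L$ with bounded density and measures odometry and camera-frame bearings to nearby agents. There are only three landmarks, all near the center. The sensing graph may switch and contain cycles, but small groups of vehicles must be uniformly observable up to a rigid motion. For independent Gaussian noise of known level $\sigma\le c/\log^2L$, we construct a centralized estimator for the nonlinear problem on $SE(3)$ that uses a window of length $L^2$ and no initial guess. Every vehicle obtains mean-square error $O(\sigma^2)$ in horizontal position and orientation, and $O(\sigma^2\log L)$ in height. Two-point lower bounds show that the logarithm in height is unavoidable, and that this horizontal accuracy at distance $L$ requires order $L^2$ vehicles and order $L^2$ frames. For the linearized problem, a tree of recursive filters attains the horizontal and orientation bounds at every noise level.

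## I. Introduction

Connected and Automated Vehicles (CAVs) need accurate poses in dense urban areas, where satellite positioning is least dependable. Cameras can take over if surveyed landmarks are in view. However, landmarks are costly to maintain and are often hidden by traffic. Vehicle-to-Everything (V2X) communication offers a remedy, since a vehicle that knows its position can act as a landmark for others.

Wong, Tang, Jiang, Johansson and Mårtensson [1] developed this idea for fleets that measure their own velocities and bearings in their own camera frames. Building on the Riccati observer of [2], they proved local exponential stability with three landmarks, an acyclic sensing graph and uniform observability at each vehicle. Their aim is large-scale operation, but their theorem concerns a fixed fleet without noise. It leaves open how far beyond the landmarks' line of sight useful accuracy can reach. There is reason for pessimism: an angular error $\sigma$ at the landmarks becomes a position error $\sigma r$ at distance $r$, even if all other bearings are exact.

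In this paper, we show that a fleet covering an area can remove this dependence on distance. Our contributions are the following:

1. For locally observable fleets covering a disc of radius $L$, with known Gaussian noise level $\sigma\le c/\log^2L$, we prove that three central landmarks and a window of length $L^2$ give every vehicle horizontal and orientation errors of order $\sigma$. The result is for the nonlinear model and uses a centralized estimator (Theorem 1).
2. We prove two-point lower bounds for all estimators at small noise. The horizontal bound is governed by the fleet's moment of inertia about the landmarks. It shows that neither the number of vehicles nor the window can be of smaller order (Theorem 2).
3. For the linearized model, we obtain the same horizontal and orientation accuracy recursively, with each vehicle reading $O(\log L)$ filter states (Theorem 3).
4. We derive the local observability assumption from an excitation condition on mutual lines of sight (Proposition 1).

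Section II reviews earlier work and fixes notation, and Section III states the problem. Section IV presents the estimators and the main theorems, which Section V applies to traffic scenarios. Section VI concludes, and the proofs are in the Appendix.

## II. Preliminaries

### A. Error Growth in Cooperative Localization

Work on bearing-based observers has concentrated on convergence, under persistence of excitation [3] or rigidity [4]. Accuracy in large networks has mostly been studied through linear models and Fisher information. For relative positions measured in a common frame, Barooah and Hespanha [5] showed that the optimal variance grows linearly with distance in one dimension, grows logarithmically in two, and stays bounded in three. Xiong et al. [6] found logarithmic growth in the inverse anchor density for wireless networks. Cooperation over time is analyzed in [7], where orientation errors are assumed bounded, and in [8]. Abbe et al. [9] proved that, at low noise, synchronization over compact groups is possible on three-dimensional grids.

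As in [5] and [9], we benefit from a third dimension, which here is time. Those results do not involve the lever arm that turns orientation errors into position errors. To our knowledge, no size-independent bound has been published for ground fleets with unknown orientations and a single cluster of landmarks.

Several of our tools are borrowed. Removing bias by adding imaginary noise is due to Stefanski [10], and estimate (8) is a form of the tangential cone condition [11]. Korn's inequality [12], chains of overlapping discs, Gaussian sample splitting and Le Cam's two-point method are classical.

### B. Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\lambda=\log L$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $D,\rho,h,\kappa$ of Section III.

A pose $X_v\in SE(3)$ is a $4\times4$ matrix with rotation $R_v$ and position $p_v=(q_v,z_v)\in\mathbb R^2\times\mathbb R$. Two families of poses indexed by a set $A$ are compared by the pseudometric
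$$d_A(X,X')=\inf_{m\in SE(3)}\max_{v\in A}|mX'_v-X_v|.$$
A twist $\xi\in\mathfrak{se}(3)$ has a velocity field $\xi(p)=\omega\times p+\nu$. Its local norm at the pose $X_v$ is
$$|\xi|_v=|\xi X_v|=|X_v^{-1}\xi X_v|=\big(2|\omega|^2+|\xi(p_v)|^2\big)^{1/2}.$$
The same definitions apply to complex twists. Local norms at poses a bounded distance apart are equivalent.

Besides Poincaré's inequality, we use two standard facts.

- **Korn's inequality** [12]. On a disc $B$ of radius $b$, every $U\in H^1(B;\mathbb R^2)$ is within $L^2$-distance $Cb\,\|\operatorname{sym}\nabla U\|_{L^2(B)}$ of an infinitesimal planar rigid motion.
- **The exponential martingale inequality** [13]. A continuous real martingale that starts at zero and has quadratic variation at most $A$ reaches absolute value $\eta$ with probability at most $2e^{-\eta^2/(2A)}$.

### C. The Space-Time Graph

There are $n$ vehicles, observed at frames $t=0,\dots,T$. The graph $\mathcal G$ has a *vehicle node* $(i,t)$ for each vehicle and frame. It also has one *world node* $o$, which belongs to every frame and has pose $X_o=I_4$.

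An odometry link joins $(i,t)$ to $(i,t+1)$. A bearing link joins $(i,t)$ to $(j,t)$ when $i$ sees vehicle $j$, and joins $(i,t)$ to $o$ for each landmark that $i$ sees. Occlusion and limited fields of view are represented by absent links. We treat $\mathcal G$ as fixed and known.

## III. Problem Formulation

The three landmarks have known positions $a_k(t)$. Odometry links and bearing links $e=(u,v)$ measure, respectively,
$$f_e=\big(\log(R_u^\top R_v),\,R_u^\top(p_v-p_u)\big)\in\mathbb R^6,\qquad f_e=\frac{R_u^\top(p-p_u)}{|p-p_u|}\in\mathbb R^3.$$
Here $p=p_v$ for a vehicle and $p=R_oa_k(t)+p_o$ for a landmark. Thus $f_e$ depends on the poses only through $X_u^{-1}X_v$. Stacking all links gives the data
$$Y=F(X)+\sigma W,\tag{1}$$
where $W$ is a standard Gaussian vector and $\sigma$ is known.

Let $\Omega$ be the horizontal disc of integer radius $L$ about the origin.

**Assumption 1 (traffic).** For a constant $D\ge1$, all vehicles satisfy $q_v\in\Omega$ and $|z_v|\le D$, and the landmarks stay within distance $D$ of the origin. Agents in the same frame are at least unit distance apart. A vehicle sees only agents within distance $D$. Between consecutive frames, it moves at most $D$ and turns at most one radian.

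**Assumption 2 (coverage).** In each frame, every point of $\Omega$ is within horizontal distance $D$ of a vehicle.

These two assumptions imply $n\asymp L^2$. The next one is a nonlinear form of uniform observability that involves only groups of bounded size.

**Assumption 3 (local observability).** There are constants $\rho,h,\kappa\ge1$ with the following property. For every $x\in\Omega$ and interval of frames $I=[t,t+h]\subseteq[0,T]$, there is a set of nodes $P=P(x,I)$, called a *patch*, such that:

1. every node of $P$ has its frame in $I$ and satisfies $|q_v-x|\le\rho$;
2. $P$ contains every vehicle node with frame in $I$ and $|q_v-x|\le3D$, and $P(0,I)$ contains $o$;
3. if $F_P$ denotes the measurements on links inside $P$, then any poses $X'$ on $P$ with $\delta=|F_P(X')-F_P(X)|\le1/\kappa$ satisfy $d_P(X,X')\le\kappa\delta$.

A trajectory satisfying Assumptions 1–3 is *admissible*. An estimator may use $Y$, $\mathcal G$, the landmark positions, $\sigma$, $L$ and the four constants. It receives no initial poses, compass readings or road map.

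**Problem 1.** Determine how the best achievable pose error depends on the size of the fleet and the distance to the landmarks.

## IV. Cooperative Localization with Three Landmarks

We first describe the mechanism informally. Define the fleet's moment of inertia
$$M=\max_t\sum_{i=1}^n\big(1+|q_{(i,t)}|^2\big).$$
Over $\tau$ frames, the landmarks determine the heading of the fleet as a whole with variance $\sigma^2/\tau$. The combined odometry of all vehicles preserves that heading with drift variance $\sigma^2\tau/M$. Balancing these terms gives $\sigma^2/\sqrt M$. A fleet covering $\Omega$ has $M\asymp L^4$, which is just enough to cancel a lever arm of length $L$.

A proof must also control all deformations of the fleet. It must handle nonlinear bias as well, since a bias of order $\sigma^2$ per link could add up to $\sigma^2L$.

Our estimator repeats one refinement step. Let $\bar X$ be a rough estimate on part of the graph, and let $\Pi$ be the orthogonal projection onto the range of the Jacobian of $F$ at $\bar X$. Given data $Y'$ of noise level $s$, independent of $\bar X$, draw a standard Gaussian vector $W'$. Then solve
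$$\Pi\big[F(e^{x}\bar X)-Y'-\mathrm i\,sW'\big]=0\tag{2}$$
for a small complex twist $x_v$ at each node. The solution is holomorphic in a circularly symmetric noise, which removes the bias. The rough estimate is built by applying this step to regions of successively doubled radius, with an independent copy of the data for each radius.

**Theorem 1.** *There are constants $c,C,L_0>0$, depending only on $D,\rho,h,\kappa$, with the following property. If $L\ge L_0$, $T\ge L^2$ and $\sigma\log^2L\le c$, there is a randomized estimator such that, for every admissible trajectory and every vehicle node $v$,*
$$\mathbb E|\hat q_v-q_v|^2+\mathbb E|\hat R_v-R_v|^2\le C\sigma^2,\qquad \mathbb E|\hat z_v-z_v|^2\le C\sigma^2\log L.\tag{3}$$
*For $t\ge L^2$, the estimate at frame $t$ uses only the frames $t-L^2,\dots,t$.*

The proof is in Appendices A–D. The converse needs neither coverage nor observability.

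**Theorem 2.** *Let $X$ satisfy Assumption 1, and let $T\ge1$, $v=(i,T)$ and $r=|q_v|$. If $\sigma\le c$, there is a trajectory $X'$ on the same graph such that every estimator satisfies*
$$\max_{X,X'}\mathbb E|\hat q_v-q_v|^2\gtrsim\sigma^2\Big(1+\frac{r^2}{\min(T,\sqrt M)}\Big).\tag{4}$$
*If $r\ge C$ and $\sigma^2\log r\le c$, there is a trajectory $X''$ on the same graph such that every estimator satisfies*
$$\max_{X,X''}\mathbb E|\hat z_v-z_v|^2\gtrsim\sigma^2\log r.\tag{5}$$

The proof is in Appendix E. Since $M\lesssim nL^2$, a horizontal error of order $\sigma$ at distance $r\asymp L$ requires both $n\gtrsim L^2$ and $T\gtrsim L^2$.

We next linearize (1) about a known admissible trajectory. The unknown is now a twist $\xi_v$ at each node, with $\xi_o=0$, and the data are $y=J\xi+\sigma W$, where $J$ is the Jacobian of $F$. Cover $\Omega$ by a tree of discs of radii $L,L/2,L/4,\dots$. Each disc tracks its mean twist relative to its parent with complementary filters
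$$\hat\zeta(t)=(1-\gamma_t)\big(\hat\zeta(t-1)+\Delta(t)\big)+\gamma_tS(t).\tag{6}$$
Here $S(t)$ and $\Delta(t)$ are weighted sums of recent measurements, which estimate this twist and its increment.

**Theorem 3.** *In the linearized model, for $L\ge L_0$ and every $\sigma>0$, there is a causal linear unbiased estimator of each vehicle's horizontal displacement and rotation whose mean-square error at each frame $t\ge h$ is at most*
$$C\sigma^2(1+L^2/t).$$
*It consists of $O(n)$ filters (6) with three states each. Each measurement feeds $O(\log L)$ filters. Each vehicle uses $O(\log L)$ filters and $O(1)$ nearby measurements.*

The proof is in Appendix F.

**Remark 1.** Theorem 1 concerns what the data allow. Its estimator is centralized, and we give no bound on its running time. Theorem 3 is recursive, but it is a first-order statement and uses aggregation over large discs. Neither theorem covers sensor biases or a fleet at complete standstill, which violates Assumption 3.

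## V. Traffic Scenarios

### A. Urban Traffic with Mutual Sightings

Fix $\beta>0$. Two vehicles are *paired* during $I$ if they see each other at two frames of $I$, and the two lines of sight make an angle of at least $\beta$ in the world frame. A vehicle is paired with a static landmark if it sees the landmark along two such lines. This is a two-frame version of the bearing excitation condition of [3].

**Proposition 1.** *Let Assumption 1 hold, with static landmarks forming a triangle of area at least one. Suppose that for each $x\in\Omega$ and $I=[t,t+h]$, some set of vehicles is connected by pairings, stays within horizontal distance $\rho$ of $x$ during $I$, and includes all vehicles that come within $3D$ of $x$. For $x=0$, suppose that one of them is paired with all three landmarks. Then Assumption 3 holds with $\kappa=\kappa(D,\rho,h,\beta)$.*

The proof is in Appendix G.

For example, center a unit circular track at each point of $5\mathbb Z^2$ within distance $L-2$ of the origin. Let one vehicle circle each track every eight frames, with adjacent vehicles half a turn apart and in view of each other. Let the central vehicle see landmarks at $(\pm2,0,2)$ and $(0,2,2)$. This trajectory is admissible with constants independent of $L$, and the conditions of Proposition 1 hold with slack.

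In the regime of Theorem 1, the perturbations of Appendix E move every pose of this fleet by $O(\sigma\sqrt{\log L})$, so they preserve admissibility. For such fleets, both orders in (3) are therefore minimax optimal over the admissible class.

### B. Roads and Leader-Follower Chains

A straight road of length $L$ and bounded width has $n\lesssim L$. By (4), the mean-square error at distance $r\asymp L$ is at least of order $\sigma^2\sqrt L$, however long one observes.

Theorem 2 also applies to subfleets. In the architecture of [1], a vehicle's estimate depends only on the vehicles it can reach along sensing edges. Suppose there are $n_i$ of these, including itself, all within distance $O(r)$ of the landmarks. Then (4) gives a lower bound of order $\sigma^2r/\sqrt{n_i}$ for every choice of gains.

## VI. Conclusion

For a locally observable fleet covering a disc, with Gaussian noise $\sigma\le c/\log^2L$, three central landmarks give horizontal accuracy independent of the radius. The required numbers of vehicles and frames are both proportional to the area. We do not know whether the restriction on $\sigma$ is necessary, or whether a nonlinear observer using only neighbor-to-neighbor messages can attain (3).

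## VII. Appendix

In Appendices A–D, we restrict to a window containing the frame of interest, so that $T=L^2$. In Appendices A–C, positions, patches and local norms refer to an admissible reference trajectory $\bar X$.

### A. Subnetworks and Local Estimates

Fix a large integer constant $\ell_0\le L_0$. Take an integer $\ell\ge\ell_0$ and put $\ell'=\min(\ell,L)$. Let $K$ be the intersection of $\Omega$ with a disc of radius $\ell$ centered in $\Omega$, and let $I=[t,t+\ell'^2]\subseteq[0,T]$. The set $K$ is convex, has diameter at most $2\ell'$, and contains a disc $B_*$ of radius $\ell'/2$.

The *$\ell$-cylinder* consists of the nodes with horizontal position in $K$ and frame in $I$. The corresponding *subnetwork* $N$ consists of the distinct patches $P(x,I')$ with $x\in K$ and $I'\subseteq I$, together with their nodes and internal links. It contains the cylinder. The *whole network* is the case $K=\Omega$.

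By Assumption 1, each patch has $O(1)$ nodes and links, and each vehicle node lies in $O(1)$ distinct patches. By Assumption 2, two patches share a node if their centers are within $D$ and their intervals meet. Each patch is connected, since otherwise one component could be moved without changing $F_P$. Hence $N$ is connected.

For a field of twists on $N$, define
$$|\xi|_\infty=\max_v|\xi_v|_v,\qquad\|\xi\|^2=\sum_P\sum_{u,v\in P}|\xi_u-\xi_v|_u^2.$$
Let $J\xi$ be the derivative at $s=0$ of the measurements of $N$ along $e^{s\xi_v}\bar X_v$. Then
$$|J\xi|\asymp\|\xi\|.\tag{7}$$
Indeed, $|J_e\xi|\lesssim|\xi_u-\xi_v|_u$ because $f_e$ depends only on the relative pose. Conversely, apply Assumption 3 to $e^{s\xi}\bar X$ and let $s\to0$. This gives a constant twist within $C|J_P\xi|$ of $\xi_v$ for all $v\in P$. Summing over patches proves (7). In particular, $\ker J$ consists of the constant fields.

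If $x$ and $\xi$ are complex fields of size $O(\varepsilon)$, with $\varepsilon$ small, then
$$f_e(e^{\xi}e^{x}\bar X)-f_e(e^{x}\bar X)=J_e\xi+O\big(\varepsilon|\xi_u-\xi_v|_u\big).\tag{8}$$
To see this, conjugate by $\bar X_u$. Assumption 1 confines the relative pose to a compact set on which $f_e$ is analytic. The left side is therefore holomorphic in $(x_u,x_v,\xi_u,\xi_v-\xi_u)$ on a fixed neighborhood of zero, with bounded derivatives. It vanishes when the last argument vanishes, and its linear part at zero is $J_e\xi$.

### B. A Space-Time Korn Inequality

**Lemma 1.** *(a) For every twist field on a subnetwork, there is a constant twist $\bar\xi$ with $|\xi-\bar\xi|_\infty\lesssim\sqrt\lambda\,\|\xi\|$.*

*(b) On the whole network, $|\xi_v-\xi_o|_v\lesssim\sqrt\lambda\,\|\xi\|$. The angular part of $\xi_v-\xi_o$ and its horizontal velocity at $p_v$ are $O(\|\xi\|)$.*

*Proof.* It suffices to treat real fields. Superscripts $\parallel$ and $\perp$ denote horizontal and vertical components.

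*Step 1: interpolation.* For $x\in K$, let $\xi(x,t)$ be the average of the vehicle twists at frame $t$, with weights proportional to $\max(0,2D-|x-q_u|)$. The normalized weights have bounded Lipschitz constants by Assumptions 1 and 2. Let $\omega(x,t)$ be the angular part of this twist and $U(x,t)$ its velocity at $(x,0)$. Define the strain
$$\mathsf E=\big(\partial_j\omega,\ \partial_jU-\omega\times e_j\big)_{j=1,2}$$
and the density
$$E(x,t)=|\mathsf E(x,t)|^2+|U(x,t+1)-U(x,t)|^2,$$
omitting the second term at the last frame. Both terms are bounded by squared differences of twists of nodes near $x$ in one patch. Hence
$$\sum_t\int_KE(x,t)\,dx\lesssim\|\xi\|^2.\tag{9}$$

*Step 2: two discs.* For a disc $B\subseteq K$ of radius $b\gtrsim1$, let $\xi_B(t)$ be the twist whose velocity field best fits $U(\cdot,t)$ in $L^2(B)$. On the plane, a twist field is an infinitesimal planar rigid motion plus an affine vertical field. These two parts are fitted separately.

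Korn's inequality bounds the root-mean-square horizontal misfit by $C\|\mathsf E\|_{L^2(B)}$. Poincaré's inequality, applied first to $\omega$ and then to $U^\perp$, bounds the vertical misfit by $Cb\|\mathsf E\|_{L^2(B)}$.

Let $B,B'\subseteq K$ have radii $\asymp b$, and let their intersection contain a disc of radius $\asymp b$. Let $A^\parallel(t)$ and $A^\perp(t)$ be the largest horizontal and vertical speeds of $\xi_B(t)-\xi_{B'}(t)$ on $B$. Comparing the two affine fits on the intersection gives
$$A^\parallel\lesssim\|\mathsf E\|_{L^2(B\cup B')},\qquad A^\perp\lesssim b\,\|\mathsf E\|_{L^2(B\cup B')}.\tag{10}$$
Since fitting is an $L^2$ contraction, both speeds change between consecutive frames by at most $Cb^{-1}(\int_{B\cup B'}E)^{1/2}$.

Any sequence on an interval of $\tau$ frames containing $t$ satisfies
$$A(t)^2\le\frac2\tau\sum_sA(s)^2+2\tau\sum_s|A(s+1)-A(s)|^2.$$
Take $\tau\asymp b$ for $A^\parallel$ and $\tau\asymp b^2$ for $A^\perp$. Both intervals fit in $I$. With $\mathcal E^2=\sum_t\int_{B\cup B'}E$, we obtain, for every $t\in I$,
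$$A^\parallel(t)\lesssim b^{-1/2}\mathcal E,\qquad A^\perp(t)\lesssim\mathcal E.\tag{11}$$
The angular part of $\xi_B-\xi_{B'}$ is at most $C(A^\parallel+A^\perp)/b$.

*Step 3: a chain of discs.* Given $x_0\in K$, choose a disc of radius $\ell'/8$ inside $B_*$ whose center is at least $3\ell'/8$ from $x_0$. Shrink it toward $x_0$ by powers of $0.99$ until its radius is at most one. Together with $B_*$, this gives discs $B_0,B_1,\dots,B_*$ in $K$ with geometrically increasing radii $b_k$.

There are $O(\lambda)$ discs, consecutive ones satisfy the hypotheses of Step 2, and $B_k$ lies within $O(b_k)$ of $x_0$. Except for $B_*$, its distance from $x_0$ is also $\gtrsim b_k$, so the discs have bounded overlap. Let $\mathcal E_k$ be the value of $\mathcal E$ for the pair $B_k,B_{k+1}$. By (9),
$$\sum_k\mathcal E_k^2\lesssim\|\xi\|^2.$$

Let $v\in P(x_0,I')$, and let $t\in I'$ be a frame of $v$. Every node entering $\xi_{B_0}(t)$ is joined to $v$ through $O(1)$ patches with interval $I'$. Thus $|\xi_v-\xi_{B_0}(t)|_v^2$ is at most a constant times the contribution of those patches to $\|\xi\|^2$.

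Now sum (11) along the chain. Since $|z_v|\le D$, the angular part of $\xi_v-\xi_{B_*}(t)$ and its horizontal velocity at $p_v$ are at most
$$C\|\xi\|+C\sum_kb_k^{-1/2}\mathcal E_k\lesssim\|\xi\|.$$
Its vertical velocity is at most $C\|\xi\|+C\sum_k\mathcal E_k\lesssim\sqrt\lambda\,\|\xi\|$.

In each local norm, the increments of $\xi_{B_*}(t)$ are at most $C\ell'^{-1}(\int_{B_*}E)^{1/2}$. By Cauchy–Schwarz, their sum over the $\ell'^2$ steps is $O(\|\xi\|)$. The bounds just proved therefore persist when $\xi_{B_*}(t)$ is replaced by its time average $\bar\xi$. This proves (a).

*Step 4: the landmarks.* On the whole network, use the chain from $x_0=0$. Every $P(0,I')$ contains $o$, so
$$\sum_t|\xi_o-\xi_{B_0}(t)|_o^2\lesssim\|\xi\|^2.$$
The time average of $\xi_o-\xi_{B_0}(t)$ thus has norm $O(\|\xi\|/L)$ at the origin, and $O(\|\xi\|)$ at every node.

By (10), the time average of $\xi_{B_k}-\xi_{B_{k+1}}$ has horizontal speed $O(\mathcal E_k/L)$ and vertical speed $O(b_k\mathcal E_k/L)$ on $B_k$. Its angular part is $O(\mathcal E_k/L)$. Extending these affine fields to $\Omega$ costs a factor $O(L/b_k)$, giving speeds $O(\mathcal E_k/b_k)$ and $O(\mathcal E_k)$.

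Summing over $k$ shows that $\xi_o-\bar\xi$ satisfies, at every $p_v$, the bounds that Step 3 gave for $\xi_v-\bar\xi$. This proves (b). ∎

### C. The Refinement Step

Set $\varepsilon=c_1/\sqrt\lambda$, where $c_1$ is a small constant.

**Lemma 2.** *There is a constant $c_2>0$ with the following property. Let $N$ be a subnetwork of $\bar X$, and suppose the true trajectory satisfies $d_N(\bar X,X)\le c_2\varepsilon$. From data $Y'=F(X)+sW$ on $N$, one can construct the following.*

*(a) Real poses $\hat X$ such that, for $0<\eta\le\varepsilon$,*
$$\mathbb P\big(d_N(\hat X,X)>\eta\big)\lesssim L^4e^{-c\eta^2/(s^2\lambda)}.$$

*(b) If $N$ is the whole network, estimates of the matrices $X_v$ with the following accuracy. Outside an event of probability $O(L^4e^{-c\varepsilon^2/(s^2\lambda)})$, the contribution to the mean-square error is $O(s^2\lambda)$ for the height and $O(s^2)$ for every other entry.*

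*Proof.* The constant fields form a six-dimensional subspace. By Auerbach's lemma and the Hahn–Banach theorem, there is a real projection $\Gamma$ onto it of norm at most $6$ for $|\cdot|_\infty$. Extend $\Gamma$ to complex fields. Let $\Pi$ be the orthogonal projection onto the complexified range of $J$, and define
$$\mathcal B=\{x\text{ complex}:\Gamma x=0,\ |x|_\infty<\varepsilon\},\qquad\Psi(x)=\Pi F(e^x\bar X).$$

*Step 1: inversion.* For $x,x'\in\mathcal B$, put $\xi_v=\log(e^{x'_v}e^{-x_v})$. Then $\xi=x'-x+O(\varepsilon|x'-x|_\infty)$. By (7) and (8),
$$|\Psi(x')-\Psi(x)|\ge|J\xi|-C\varepsilon\|\xi\|\gtrsim\|\xi\|.\tag{12}$$
Lemma 1(a) gives $|\xi-\Gamma\xi|_\infty\lesssim\sqrt\lambda\,\|\xi\|$. Since $\Gamma(x'-x)=0$, it follows that
$$|x'-x|_\infty\lesssim\sqrt\lambda\,|\Psi(x')-\Psi(x)|.\tag{13}$$
The spaces $\ker\Gamma$ and $\operatorname{range}J$ have equal dimension. Hence $\Psi$ is a biholomorphism from $\mathcal B$ onto an open subset of the range of $\Pi$. Define $\hat x$ as the unique solution of (2) in $\mathcal B$, or as zero if there is none.

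*Step 2: the true solution.* After a rigid motion, the true poses are $e^y\bar X$ with $y$ real and $|y|_\infty\lesssim c_2\varepsilon$. On real constant fields, consider the map
$$\zeta\mapsto\zeta-\Gamma\log(e^\zeta e^y)=-\Gamma y+O(|\zeta|_\infty|y|_\infty).$$
It sends a ball of radius $Cc_2\varepsilon$ into itself, so it has a fixed point by Brouwer's theorem. For small $c_2$, this gives a real $x^*\in\mathcal B$ with $|x^*|_\infty\le\varepsilon/2$ such that $e^{x^*}\bar X$ is a rigid motion of $X$.

*Step 3: removal of bias.* Realize $s(W+\mathrm iW')$ as the value at time $s^2$ of a complex Brownian motion $Z_\tau$. Follow
$$x(\tau)=\Psi^{-1}\big(\Psi(x^*)+\Pi Z_\tau\big),\qquad0\le\tau\le s^2,$$
and stop if $|x(\tau)-x^*|_\infty$ reaches $\varepsilon/4$. The stopped path stays in a compact subset of $\mathcal B$, so it is well defined. If it is not stopped, it ends at $\hat x$.

Let $\phi$ be holomorphic on $\mathcal B$, with $|d\phi|\le\Lambda|d\Psi|$. Holomorphic functions are harmonic, so Itô's formula has no drift term. The real and imaginary parts of $\phi(x(\tau))-\phi(x^*)$ are therefore martingales with quadratic variation at most $\Lambda^2s^2$.

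By (13), every entry of $x_v\bar X_v$ is such a function, with $\Lambda\lesssim\sqrt\lambda$. There are $O(L^4)$ entries. The exponential martingale inequality gives, for $\eta\le\varepsilon/4$,
$$\mathbb P\Big(\sup_\tau|x(\tau)-x^*|_\infty\ge\eta\Big)\lesssim L^4e^{-c\eta^2/(s^2\lambda)}.$$
This also bounds the probability of stopping. Taking $\hat X=e^{\operatorname{Re}\hat x}\bar X$ and adjusting constants proves (a).

*Step 4: absolute poses.* Put $H_v(x)=e^{-x_o}e^{x_v}\bar X_v$, so that $H_v(x^*)=X_v$. For a variation of $x$, write $d(e^{x_u})=\xi_ue^{x_u}$. Then $\|\xi\|\lesssim|d\Psi|$ by (12), and
$$dH_v=e^{-x_o}(\xi_v-\xi_o)e^{x_v}\bar X_v=(\xi_v-\xi_o)\bar X_v+O\big(\varepsilon|\xi_v-\xi_o|_v\big).$$
By Lemma 1(b) and $\varepsilon\sqrt\lambda=c_1$, Step 3 applies to the height entry with $\Lambda\lesssim\sqrt\lambda$, and to all other entries with $\Lambda\lesssim1$. Output $\operatorname{Re}H_v(\hat x)$. The second moments of the stopped martingales prove (b). ∎

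### D. Proof of Theorem 1

From now on, positions refer to the true trajectory $X$ unless stated otherwise. Call $\bar X$ *$(\ell,\delta)$-close* if $d_Q(X,\bar X)\le\delta$ for every $\ell$-cylinder $Q$ of $X$.

*Step 1: gluing.* We claim that, for $\ell_0\le\ell\le L$, an $(\ell,\delta)$-close trajectory is $(5\ell,C\delta)$-close.

Consider two $\ell$-cylinders whose centers are within $\ell/2$ and whose intervals meet. By Assumption 2, they share three nodes forming a triangle with all altitudes $\gtrsim\ell$. The discrepancy between their two aligning motions moves these nodes by $O(\delta)$. Its rotation is therefore $O(\delta/\ell)$, and it moves every pose within distance $O(\ell)$ by $O(\delta)$. Every node of a $5\ell$-cylinder is reached from one fixed $\ell$-cylinder by $O(1)$ such steps, which proves the claim.

*Step 2: independent copies.* For positive weights $w_k$ with sum one and independent standard Gaussian vectors $G_k$, set
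$$Y_k=Y+\sigma\Big(w_k^{-1/2}G_k-\sum_jw_j^{1/2}G_j\Big).$$
Computing covariances shows that the $Y_k$ are independent, with mean $F(X)$ and noise variance $\sigma^2/w_k$. Reserve one copy with variance $2\sigma^2$. Create $\lceil\log_2L\rceil+1$ others with variance $O(\sigma^2\lambda)$.

*Step 3: initialization.* Set $\eta=c_3\varepsilon$, where $c_3$ is a small constant. Fix a dense sequence in the set of admissible trajectories, and fix the patches and projections $\Gamma$ for each term. All rough estimates are selected from this sequence, which ensures measurability. If a selection fails, use the first term.

Select the first term $\bar X$ for which all coordinates of $F(\bar X)-Y_0$ are smaller than $2\eta$ in absolute value. If every noise coordinate of $Y_0$ has absolute value at most $\eta$, such a term exists. Assumption 3 then gives $d_P(X,\bar X)\lesssim\eta$ on each true patch. Chaining boundedly many overlapping patches shows that $\bar X$ is $(\ell_0,C_0\eta)$-close, for a constant $C_0\ge3$ independent of $c_3$.

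*Step 4: doubling.* Suppose $\bar X$ is admissible and $(\ell,C_0\eta)$-close, with $\ell<L$. By Step 1, it is $(5\ell,C\eta)$-close. Choose $c_3$ so that $C\eta\le\min(c_2\varepsilon,1/2)$. Distances within a true $5\ell$-cylinder then differ between $X$ and $\bar X$ by at most one.

For each vehicle node $u$, consider the subnetworks of $\bar X$ of radius $3\ell$, centered at $\bar q_u$, whose intervals contain the frame of $u$. There are $O(L^6)$ of these in total, and they have two properties.

- *Each lies in a true $5\ell$-cylinder.* Take the cylinder centered at $q_u$ whose interval contains that of the subnetwork, and walk from $u$ along links of the subnetwork. A node that lies in this cylinder has true distance at most $3\ell+\rho+2D+1$ from $u$. Links have true length at most $2D$. For large $\ell_0$, the next node therefore also lies in the cylinder.
- *Each true $2\ell$-cylinder lies in one of them.* Choose $u$ in the cylinder within horizontal distance $D$ of its center. In $\bar X$, all nodes of the cylinder are within $2\ell+3D+1\le3\ell$ of $u$.

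By the first property, Lemma 2(a) applies to all these subnetworks with a fresh copy of the data. Suppose every resulting estimate has error at most $\eta$. Select the first term of the dense sequence that is within $2\eta$ of each estimate, in the corresponding $d_N$. Such a term exists because $X$ is admissible. By the second property, it is $(2\ell,3\eta)$-close.

*Step 5: the final estimate.* After at most $\lceil\log_2L\rceil$ doublings, $\bar X$ satisfies the hypothesis of Lemma 2 on the whole network. Apply part (b) with the reserved copy. Project the estimated positions onto $\Omega\times[-D,D]$ and the rotations onto $SO(3)$. This at most doubles each error in (3), and bounds all squared errors by $O(L^2)$.

Each copy is independent of the rough estimate with which it is used. A union bound therefore gives total failure probability $O(L^{11}e^{-c/(\sigma^2\lambda^3)})$. With $\mu=\sigma\lambda^2$ sufficiently small, failures contribute at most
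$$CL^{13}e^{-c\lambda/\mu^2}\lesssim\mu^2/L\lesssim\sigma^2$$
to the mean-square error. This proves (3). ∎

### E. Proof of Theorem 2

If $|F(X')-F(X)|\le\sigma$, the two data distributions have total variation distance at most $1/2$. A quantity that differs by $\delta$ between them then has mean-square estimation error at least $\delta^2/16$ under one of them. It suffices to construct such pairs.

*Horizontal error.* Translating only the node $v$ horizontally by $c\sigma$ gives the first term of (4).

For the second term, rotate all vehicles at frame $t$ about the vertical axis through the origin, by an angle $\alpha(t)\in[0,\alpha]$. Bearings between vehicles do not change. Each frame has $O(1)$ landmark bearings, and each changes by $O(\alpha(t))$.

If $T\le\sqrt M$, take $\alpha(t)=\alpha$. Odometry is unchanged, so $|F(X')-F(X)|^2\lesssim\alpha^2T$. Otherwise, increase $\alpha(t)$ linearly from zero to $\alpha$ over the last $\tau=\lfloor\sqrt M\rfloor$ steps. Each odometry measurement in these steps changes by $O(\alpha(1+|q|)/\tau)$, so
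$$|F(X')-F(X)|^2\lesssim\alpha^2(\tau+M/\tau)\lesssim\alpha^2\sqrt M.$$
In both cases we may take $\alpha=c\sigma\min(T,\sqrt M)^{-1/2}$. The node $v$ moves by $\asymp\alpha r$. The better of the translation and the rotation gives (4).

*Height error.* Let $\chi$ be a smooth function on $\mathbb R^3$ that equals one near zero and vanishes outside the unit ball. With $m=\lfloor\log_2(r/2)\rfloor$, define
$$g(x,t)=\sum_{k=0}^{m-1}\chi\Big(\frac{x-q_v}{2^k},\frac{t-T}{4^k}\Big).$$
For $u=(j,t)$, let $\xi_u$ be the twist whose velocity on the plane is vertical and equals the first-order Taylor polynomial of $g(\cdot,t)$ at $q_u$. This twist vanishes near the landmarks, and we set $\xi_o=0$. Also $|\xi|_\infty\lesssim m$.

Put $\delta_u=1+|q_u-q_v|+|t-T|^{1/2}$. Across a link, the $k$th summand changes the twist by $O(4^{-k})$, and it contributes only if $\delta_u\lesssim2^k$. The total change is thus $O(\delta_u^{-2})$, and it is zero unless $\delta_u\lesssim r$. There are $O(b^4)$ links with $\delta_u\le b$, so the squared changes sum to $O(m)$.

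Take $X''=e^{\alpha\xi}X$ with $\alpha=c\sigma/\sqrt m$. The field $\alpha\xi$ is small by hypothesis. Estimate (8), which uses only Assumption 1, gives $|F(X'')-F(X)|\le\sigma$. The node $v$ rises by $\alpha m\asymp\sigma\sqrt{\log r}$, which proves (5). ∎

### F. Proof of Theorem 3

We use the fields of Appendix B with $K=\Omega$.

*The tree.* For each radius $b=L/2^j\ge1$, take discs centered on a maximal $b/4$-separated subset of $\{|x|\le L-b\}$. Each disc $B\ne\Omega$ can be assigned a parent $B'$ of radius $2b$ whose intersection with $B$ contains a disc of radius $b/2$. There are $O(L^2)$ discs, with bounded overlap at each radius.

Set $\zeta_B=\xi_B-\xi_{B'}$ and $\zeta_\Omega=\xi_\Omega$. Split each into its horizontal and vertical parts, measured by their largest speeds on the disc.

*The filter inputs.* Inequality (7) holds on each patch. Hence any linear function of norm $O(1)$ on a patch that vanishes on constant fields has an unbiased estimate with weight vector of norm $O(1)$. Using patches with interval $[t-h,t]$, estimate $\mathsf E(x,t)$ and $U(x,t)-U(x,t-1)$ in this way. Each link is used only on a set of $x$ of bounded area. An integral of these estimates against a kernel $\varphi$ therefore has standard deviation $O(\sigma\|\varphi\|_{L^2})$.

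The inequalities (10) hold for arbitrary $H^1$ fields $(\omega,U)$. By the Riesz representation theorem, the two parts of $\zeta_B$ are integrals of $\mathsf E$ against fixed kernels on $B\cup B'$. We obtain unbiased inputs $S(t)$ with standard deviation $O(\sigma s)$, where $s=1$ horizontally and $s=b$ vertically. By the definition of the fit, the increments have unbiased estimates $\Delta(t)$ with standard deviation $O(\sigma/b)$. The latter also holds at the root.

For the root's input $S(t)$, take a smallest disc $B_0$ near the origin. Estimate $\xi_{B_0}-\xi_o$ from nearby patches, and subtract the inputs $S(t)$ along its branch. The extension factors $O(L/b)$ give $s=L$ horizontally and $s=L\lambda$ vertically.

*The errors.* In (6), take $\gamma_t=\max\{1/(sb),1/k\}$, where $k=t-h+1$. The weights on past values of $S$ sum to one, and each is at most $\gamma_t$. The squared weights on past values of $\Delta$ sum to at most $sb$. Inputs more than $h$ frames apart are independent. Each filter is therefore unbiased, with variance at most
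$$C\sigma^2\big(s^2\gamma_t+s/b\big)\lesssim\sigma^2\big(s/b+s^2/t\big).$$

A vehicle estimates its twist relative to a nearby smallest disc from $O(1)$ patches. It then adds the filter states along that disc's branch. The horizontal standard deviations sum to at most
$$C\sigma\Big(1+Lt^{-1/2}+\sum_b\big(b^{-1/2}+t^{-1/2}\big)\Big)\lesssim\sigma\big(1+Lt^{-1/2}\big).$$
Vertical parts affect rotation and horizontal displacement only through their slopes, which carry a factor $1/b$. They contribute $O(\sigma(1+\lambda t^{-1/2}))$. The counts in the theorem follow from the depth of the tree and its bounded overlap. ∎

### G. Proof of Proposition 1

Let $P$ consist of all nodes of the given vehicles during $I$, together with $o$ when $x=0$. Suppose $X'$ has a small residual $\delta$. Integrating odometry over at most $h$ steps gives rigid motions $m_i$ with $|X'_{(i,t)}-m_iX_{(i,t)}|\lesssim\delta$.

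Let $i$ and $j$ be paired. Mutual bearings are opposite in the world frame, both in $X$ and in $X'$. The rotations of $m_i$ and $m_j$ therefore agree up to $O(\delta)$ on two lines at angle at least $\beta$, and hence agree up to $O(\delta)$ as matrices.

After applying $m_i^{-1}$, the track of $j$ differs from the true track by a translation $w$, up to $O(\delta)$. The two bearings bound the component of $w$ perpendicular to each line of sight by $C\delta(1+|w|)$. Thus $|w|\lesssim\delta$ for small $\delta$. Chaining boundedly many pairings aligns all vehicles of $P$ up to $O(\delta)$.

When $x=0$, the same two-line argument locates each landmark up to $O(\delta)$. The landmark triangle then determines the pose of $o$ up to $O(\delta)$. ∎

## References

[1] A. Wong, Z. Tang, F. J. Jiang, K. H. Johansson and J. Mårtensson, "Beyond line-of-sight: Cooperative localization using vision and V2X communication," arXiv:2507.20772, 2025.

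[2] T. Hamel and C. Samson, "Riccati observers for the nonstationary PnP problem," *IEEE Trans. Automatic Control*, 2018.

[3] Z. Tang, R. Cunha, T. Hamel and C. Silvestre, "Formation control of a leader-follower structure in three dimensional space using bearing measurements," *Automatica*, 2021.

[4] J. F. Presenza, L. J. Colombo, I. Mas and J. I. Giribet, "Multi-robot bearing-based pose estimation via angle rigidity," arXiv:2606.03931, 2026.

[5] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Information Theory*, 2009.

[6] Y. Xiong, N. Wu, Y. Shen and M. Z. Win, "Cooperative localization in massive networks," *IEEE Trans. Information Theory*, 2022.

[7] A. I. Mourikis and S. I. Roumeliotis, "Performance analysis of multirobot cooperative localization," *IEEE Trans. Robotics*, 2006.

[8] Y. Shen, S. Mazuelas and M. Z. Win, "Cooperative network navigation: Fundamental limit and its geometrical interpretation," arXiv:1112.3599, 2011.

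[9] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, "Group synchronization on grids," arXiv:1706.08561, 2017.

[10] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics: Theory and Methods*, 1989.

[11] M. Hanke, A. Neubauer and O. Scherzer, "A convergence analysis of the Landweber iteration for nonlinear ill-posed problems," *Numerische Mathematik*, 1995.

[12] C. O. Horgan, "Korn's inequalities and their applications in continuum mechanics," *SIAM Review*, 1995.

[13] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
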